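# An Order-Optimal Conditional Lower Bound via Noisy Sparse Parities for Robust Phase Retrieval with Few Inliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a unit vector in $\mathbb R^d$ from $n$ Gaussian intensity measurements with noise level $\sigma$, each replaced by an independent outlier with probability $1-\alpha$. Nonconvex losses have been observed to tolerate more outliers than the $\ell_1$ loss, and we ask how far any efficient method can go. For an explicit outlier distribution, we prove that every polynomial-time estimator is asymptotically uncorrelated with the signal when $n=o(d/\alpha^2)$. This assumes that learning sparse parities with noise is hard, that the parameters are polynomially bounded, and that $\alpha\log d=o(\sigma)$. Under a large-modulus version of the hardness assumption, the last condition relaxes to $\alpha\log d\to0$. The bound loses no logarithmic factor, since a spectral method attains constant correlation with $O(d/\alpha^2)$ measurements. In contrast, global minimizers of the capped $\ell_1$ loss on the sphere need only $d(\alpha+\sigma)/\alpha^2$ measurements, up to logarithms. The proof is an average-case reduction that applies to all even single-index channels of small amplitude. Its main device is a padding matrix that cancels polynomially many weak spikes.

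## I. Introduction

Robust phase retrieval asks for a signal $x^\star\in\mathbb R^d$, up to sign, from intensities of which some have been overwritten:
$$
b_i=\begin{cases}\langle a_i,x^\star\rangle^2+\varepsilon_i,& i\in\mathcal I_{\rm in},\\ \xi_i,& i\notin\mathcal I_{\rm in},\end{cases}\qquad i=1,\dots,n. \tag{1}
$$
We consider the random version of this problem. The signal is uniform on the unit sphere, the rows $a_i$ of $A\in\mathbb R^{n\times d}$ are standard Gaussian, and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. Each index belongs to $\mathcal I_{\rm in}$ with probability $\alpha$, the outliers $\xi_i$ have a common law, and all these variables are independent. Throughout, $0<\alpha\le1/4$ and $0<\sigma\le1$.

Yazawa, Kume and Yamada [1] replaced the customary $\ell_1$ loss by DC (difference-of-convex) losses. One of their cost functions is the capped $\ell_1$ loss
$$
\Phi_\beta(x):=\sum_{i=1}^n\min\{|\langle a_i,x\rangle^2-b_i|,\ \beta\}. \tag{2}
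$$
Their convergence theory concerns critical points. In their experiments, with Gaussian measurements and randomly placed outliers, the method tolerates more outliers than $\ell_1$-based methods. This raises two questions. How robust is the nonconvex model, and how much of that robustness can be realized in polynomial time?

When inliers are rare, we determine the order of the number of measurements that polynomial-time algorithms need, and show that the model can need far fewer. Let $\mu_\sigma$ be the density of an inlier reading. For $B>0$, define the outlier density
$$
\nu_B:=\tfrac12\mu_\sigma+\tfrac1{4B}\mathbf 1_{[-B,B]}. \tag{3}
$$
Thus an outlier is either an unrelated intensity or a uniform value. The hypotheses $\mathsf H(j)$ below are stated in Assumption II.2. The case $\mathsf H(0)$ says that noisy $k$-sparse parities cannot be learned in polynomial time with an exponent independent of $k$.

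**Theorem I.1 (Main result).** Let $n$, $1/\alpha$ and $1/\sigma$ be bounded by a polynomial in $d$. Consider (1) with outlier density $\nu_B$, where $B=4\log(nd)$. The following hold as $d\to\infty$, with an absolute constant $C$.

(a) (Lower bound) Suppose that $n=o(d/\alpha^2)$ and that either

- (i) $\mathsf H(0)$ holds and $\alpha\log d=o(\sigma)$, or
- (ii) $\mathsf H(j)$ holds for every $j$ and $\alpha\log d\to0$.

Then every polynomial-time estimator $\hat x$ of unit norm satisfies $\mathbb E|\langle\hat x,x^\star\rangle|\to0$.

(b) (Matching upper bound) A spectral estimator satisfies $\langle\hat x,x^\star\rangle^2\ge1-C\sqrt{d/(\alpha^2n)}$ with probability $1-o(1)$. This holds for every outlier law.

(c) (Nonconvex model) If
$$
n\ge Cd\,\frac{\alpha+\sigma\log(2/\sigma)}{\alpha^2}\,\log\frac2{\alpha\sigma}, \tag{4}
$$
then, with probability $1-o(1)$, every global minimizer of $\Phi_\sigma$ on the unit sphere is within $C\sigma$ of $\pm x^\star$.

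For example, let $\alpha=d^{-a}$ with $a>0$, and let $\sigma=\alpha\log^2d$. The capped $\ell_1$ model succeeds with $O(d^{1+a}\log^4d)$ measurements. Under $\mathsf H(0)$, the number needed for constant correlation in polynomial time is of exact order $d^{1+2a}$. Between these scales, no choice of loss, smoothing schedule or initialization gives a polynomial-time method that correlates with the signal. Part (a) is the main contribution. Parts (b) and (c) follow from standard concentration arguments.

**Remark I.2 (Scope).**

(a) The lower bound is conditional and concerns the law (3). It determines the order of the threshold, but not its constant. It does not cover $\sigma=0$.

(b) Excluding all polynomial running times requires $\alpha\to0$ in our proof. For each fixed running-time exponent, Corollary IV.4 gives a gap at constant $\alpha$, $\sigma$ and $n/d$, provided that out-of-range readings are discarded.

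We prove the lower bound for a wider class of problems. Let $\gamma$ denote the standard Gaussian measure.

**Problem I.3 (Even single-index model).** A *channel* consists of a law $\varpi$ on $\mathbb R$ and bounded even functions $f_b\ge-1/2$ with $\int f_b\,d\gamma=0$. Let $x^\star$ be uniform on the unit sphere. Independently for each $i$, draw $b_i\sim\varpi$, $z_i\sim(1+f_{b_i})\gamma$ and $g_i\sim\mathcal N(0,I_d)$, and set
$$
a_i:=z_ix^\star+(I-x^\star x^{\star T})g_i .
$$
The task is to estimate $x^\star$ from $A$ and $b=(b_i)_i$.

A noisy parity of $k$ hidden coordinates can be turned into a nearly Gaussian vector whose density oscillates along a hidden direction. Such a perturbation is orthogonal to all polynomials of degree less than $k$. However, (1) has components of low degree, which are the ones a spectral method uses. We supply them by tilting every candidate coordinate, whether hidden or not.

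The tilts leave polynomially many decoy directions. Each decoy is a spike below the spectral threshold, but together they would be easy to detect. We cancel them by appending a Gaussian matrix from which the same number of spikes has been removed (Proposition III.5). This cancellation is why the bound loses no factor depending on $d$.

**Related works.** Efficient algorithms for (1) with a small fraction of outliers appear in [2], [3], and the adversarial thresholds of $\ell_1$ models in [4]. Spectral thresholds are computed in [5], [6]. Hard phases in Gaussian generalized linear models are predicted in [7]. Lower bounds are known for first-order methods [8], and for statistical queries and low-degree polynomials [9].

For linear regression with additive oblivious outliers, [10] proves a statistical query bound $\widetilde\Omega(\sqrt d/\alpha^2)$ and conjectures the order $d/\alpha^2$. Theorem I.1 establishes this order for phase retrieval, conditionally and against all polynomial-time algorithms. It does not address the regression conjecture itself.

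Reductions from variants of planted clique give gaps for *sparse* phase retrieval [11], [12]. Lattice-based reductions treat rapidly oscillating channels, whose low-degree components are negligible [13]–[15]. The use of a sparse secret followed by a random rotation is taken from [15]. Our second-moment calculations follow [16], [17]. That a single subcritical spike can be detected with constant advantage, which is the obstacle we have to remove, was shown in [18]. We know of no earlier reduction that gives the exact order of the threshold for (1).

**Notation.** $C$ denotes an absolute constant that may change between occurrences, and $[k]:=\{1,\dots,k\}$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian measure, while $\|\cdot\|_1$ refers to Lebesgue measure. A density written as $1+h$ is relative to the standard Gaussian measure. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries, and a *Haar matrix* is a uniformly random orthogonal matrix. TV and KL denote total variation distance and relative entropy.

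## II. Preliminary

**Definition II.1 (Noisy sparse parity).** Let $q$ be even and let $S\subset[N]$ be a uniformly random set of size $k$. A sample is a pair $(u,\ell)$ with $u$ uniform on $\mathbb Z_q^N$. With probability $1/2$, the label is $\ell=\sum_{l\in S}u_l$. Otherwise it is independent and uniform on $\mathbb Z_q$. The problem $\mathrm{LSPN}(N,k,q)$ is to find $S$ from independent samples.

**Assumption II.2 (Hypothesis $\mathsf H(j)$, $j=0,1,2,\dots$).** For every $c>0$ there is $k\ge3$ such that every randomized algorithm with running time $N^c$ solves $\mathrm{LSPN}(N,k,2N^j)$ with probability less than $1/2$, for all large $N$.

For $j=0$ this is the usual binary problem with noise rate $1/4$, for which the known algorithms take time $N^{\Omega(k)}$ (see [19]). Reduction modulo 2 shows that $\mathsf H(j)$ implies $\mathsf H(0)$. The hypotheses with $j\ge1$ are less studied, and we use them only to treat small noise.

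As is customary, we describe real-valued operations as exact. We use only linear algebra, explicit one-dimensional integrals, and sampling from explicit one-dimensional densities. These can be carried out to polynomially many bits in polynomial time, with an exponent independent of $k$. Parameter sequences are assumed computable in polynomial time.

**Definition II.3 (Noise operator).** For $|r|\le1$, let $U_rf(z):=\mathbb Ef(rz+\sqrt{1-r^2}\,g)$, where $g\sim\gamma$.

**Fact II.4 (Hermite analysis; see [20, Ch. 11]).**

(a) $U_r$ multiplies the Hermite polynomial of degree $m$ by $r^m$. Hence $U_rU_{r'}=U_{rr'}$, and $\|U_rf\|$ is nondecreasing in $r\in[0,1]$. For $|r|<1$, the kernel of $U_r$ relative to $\gamma$ has squared norm $(1-r^2)^{-1}$. Moreover, $U_re^{i\omega z}=e^{-(1-r^2)\omega^2/2}e^{ir\omega z}$.

(b) Let $V,V'$ have orthonormal columns, let $g$ be a standard Gaussian vector, and let $\Delta\in L^2$ be orthogonal to all affine functions. Then
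$$
|\mathbb E\,\Delta(V^Tg)\Delta(V'^Tg)|\le\|V^TV'\|_{\rm op}^2\|\Delta\|^2 .
$$
This follows by expanding in Hermite polynomials along the singular vectors of $V^TV'$.

**Fact II.5 (Gaussian estimates).**

(a) A coordinate $t$ of a uniform unit vector in $\mathbb R^p$ has even moments at most those of $\mathcal N(0,1/p)$. Thus, for $0\le s<p/2$,
$$
\mathbb Ee^{st^2}\le(1-2s/p)^{-1/2},\qquad \mathbb E\,t^4e^{st^2}\le3p^{-2}(1-2s/p)^{-5/2}.
$$

(b) (Bernstein's and Chevet's inequalities; see [21].) Let $X$ be an $n\times p$ Gaussian matrix, let $\Theta$ be diagonal, and put $\theta:=\|\Theta\|_F+\sqrt p\,\|\Theta\|_{\rm op}$. Then $\mathbb E\|\Theta X\|_{\rm op}^4\le C\theta^4$. With probability at least $1-2e^{-p}$, we have $\|X^T\Theta X-(\operatorname{tr}\Theta)I\|_{\rm op}\le C\sqrt p\,\theta$.

(c) (Logarithmic Sobolev inequality [22].) If $P$ has density proportional to $e^{-\Psi}$ relative to $\mathcal N(0,\Sigma)$, with $\Psi$ smooth, then
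$$
\mathrm{KL}(P\,\|\,\mathcal N(0,\Sigma))\le\tfrac12\|\Sigma\|_{\rm op}\,\mathbb E_P\|\nabla\Psi\|^2 .
$$

**Fact II.6 (Bingham sampling [23]).** Let $H\in\mathbb R^{p\times p}$ be symmetric. Given a solver for univariate polynomial equations, one can sample a unit vector $v$ with density proportional to $e^{v^THv}$ in expected time polynomial in $p$ and $\lambda_{\max}(H)-\lambda_{\min}(H)$.

## III. Reduction from Noisy Sparse Parities

Fix $k\ge3$ and $q=2Q$. In this section the parity samples have $kN$ coordinates, divided into $k$ blocks of size $N$, and $S$ has exactly one element in each block. Corollary III.7 removes this restriction.

### A. Design of a Surrogate Density

Write $U_*:=U_{\sqrt{1-1/k}}$ and
$$
\Pi(\theta):=\sum_{0<|m|<Q}(1-|m|/Q)^ke^{im\theta}.
$$
For binary parities, $\Pi=0$.

**Definition III.1 (Amplitude and stability).** A function $f$ has *amplitude at most $\eta$* if there are random variables $s,\omega,s',\omega',z'$ with $|s|\le\eta$, $0\le s'\le\eta$ and $\omega'\ge1$ such that
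$$
f(z)=\text{const}+\mathbb E[s\cos(\omega z)]+\mathbb E[s'\,\Pi(\omega'(z-z'))]. \tag{5}
$$
A channel has amplitude at most $\eta$ if every $f_b$ does. We then assume subroutines that sample $b\sim\varpi$, sample the variables in (5), and compute $\int z^2f_b\,d\gamma$. The *stability* of the channel is $\mathcal S_k:=\mathbb E_{b\sim\varpi}\|U_*f_b\|^2$.

For $w\sim\mathcal N(0,I_k)$, let $z:=k^{-1/2}\sum_lw_l$. The top Hoeffding component of $f(z)$ is
$$
\mathcal Df(w):=\sum_{T\subset[k]}(-1)^{k-|T|}\,\mathbb E[f(z)\mid w_T].
$$
This is the part of $f$ that a parity can supply.

**Lemma III.2 (From a parity to a Gaussian vector).** Let $f$ have amplitude at most $(4k)^{-k-1}$. From one parity sample, and without knowing $S$, one can generate $w\in\mathbb R^{kN}$ with density $1+\mathcal Df(w_S)$.

*Proof.* See Appendix A. ∎

To supply the remaining part, define
$$
\mathcal R:=-\sum_{j=0}^{k-1}(-1)^{k-j}\binom kjU_{j/k}.
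$$
Expand $\mathcal R^{k^2}=\sum_rc_rU_r$. This is a finite sum over $0\le r\le(1-1/k)^{k^2}\le e^{-k}$. Put
$$
f^{\rm H}:=\sum_{i=0}^{k^2-1}\mathcal R^if,\qquad f^{\rm L}:=\sum_rc_rU_{r\sqrt k}f,\qquad F(w):=\mathcal Df^{\rm H}(w)+\frac1k\sum_{l=1}^kf^{\rm L}(w_l). \tag{6}
$$

**Lemma III.3 (Properties of the surrogate).** Let $f$ be bounded and even with $\int f\,d\gamma=0$. The following hold with $K_0=2^{Ck^3}$.

(a) $F$ is symmetric in $w_1,\dots,w_k$, and $\mathbb E[F(w)\mid z]=f(z)$.

(b) Both $\|F(w)-f(z)\|$ and $\|f^{\rm L}\|$ are at most $K_0\|U_*f\|$.

(c) If $f$ has amplitude at most $\eta$, then $f^{\rm H}$ and $f^{\rm L}$ have amplitude at most $K_0\eta$, with $s'=0$ for $f^{\rm L}$. Their representations can be sampled from that of $f$.

(d) $f^{\rm L}$ is even, has mean zero, and satisfies $\int z^2f^{\rm L}d\gamma=k\int z^2f\,d\gamma$.

*Proof.* See Appendix A. ∎

By (a), the density $1+F$ has exactly the required marginal along the hidden direction. By (b), the error in the other directions depends only on the smoothed function $U_*f$, however sharp $f$ is.

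### B. Cancellation of Weak Spikes

Since $S$ is unknown, we must apply the tilt $f^{\rm L}$ to a whole block. We call the columns outside $S$ *decoys*. After padding and rotation, only the variances of a decoy remain visible.

**Lemma III.4 (Replacement by a Gaussian column).** Let $1+h_1,\dots,1+h_n$ be even probability densities with $\sum_i\|h_i\|^2\le p/8$ and $\lambda_i:=\int z^2h_i\,d\gamma\in[-\frac12,\frac12]$. Let $w\sim\bigotimes_i(1+h_i)\gamma$ and $\tilde w\sim\bigotimes_i\mathcal N(0,1+\lambda_i)$. For an independent $n\times(p-1)$ Gaussian matrix $G$ and an independent Haar matrix $O$,
$$
\mathrm{TV}\big([w,G]O,\ [\tilde w,G]O\big)\le C/\sqrt p .
$$

*Proof.* See Appendix B. ∎

To hide the variances, we draw from a Gaussian matrix directions that look like the unwanted spikes, and delete them. The decoys then take their place.

**Algorithm 1 (Cancelling padding).** Input: $\Sigma=\operatorname{diag}(1+\lambda_i)$ and integers $m<p$.

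1. Set $\Theta:=I-\Sigma^{-1}$ and draw an $n\times p$ Gaussian matrix $X_0$.
2. For $l=1,\dots,m$:
   - draw a unit vector $v$ with density proportional to $\exp(\frac12v^TX_{l-1}^T\Theta X_{l-1}v)$;
   - draw a uniformly random orthogonal matrix $R_l$ with first column $v$;
   - write $X_{l-1}R_l=[w_l,X_l]$, where $w_l$ is the first column.
3. Output $Z:=X_m$.

**Proposition III.5 (Cancellation).** There is an absolute constant $c_0\in(0,\frac12]$ with the following property. Suppose that $\max_i|\lambda_i|\le c_0$, $\sum_i\lambda_i^2\le c_0^2p$ and $m\le p/2$. Let $Z$ be the output of Algorithm 1, let $\widetilde W$ have $m$ independent $\mathcal N(0,\Sigma)$ columns, and let $O$ be a Haar matrix, all three independent. Then $[\widetilde W,Z]O$ is within $C\sqrt{m^3/p}$ of an $n\times p$ Gaussian matrix in total variation.

*Proof.* See Appendix B. ∎

### C. Proposed Reduction and Its Analysis

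**Algorithm 2 (Reduction).** Input: $n$ parity samples, a channel, and $d$. Set $p:=\lfloor d/(2k)\rfloor$.

1. For each $i\in[n]$, draw $b_i\sim\varpi$ and $J_i$ uniformly from $\{0,\dots,k\}$. For $j\in[k]$, put
$$
h_{ij}:=\tfrac{k+1}k\mathbf 1\{J_i=j\}f^{\rm L}_{b_i},\qquad \lambda_{ij}:=\int z^2h_{ij}\,d\gamma .
$$
2. Generate the rows of $W\in\mathbb R^{n\times kN}$. If $J_i=0$, apply Lemma III.2 to the $i$-th sample and the function $(k+1)f_{b_i}^{\rm H}$. Otherwise draw the entries of row $i$ independently, with density $1+h_{ij}$ in block $j$.
3. For each $j\in[k]$, run Algorithm 1 with $\Sigma_j:=\operatorname{diag}(1+\lambda_{ij})$ and $m=N-1$ to obtain $Z_j$.
4. Draw a Gaussian matrix $G$ with $d-k(p+1)$ columns and a $d\times d$ Haar matrix $O$. Output $A:=[W,Z_1,\dots,Z_k,G]O$ and $b$.

In Step 2, a density $1+h$ represented by (5) with $s'=0$ is a mixture of the densities $1+s(\cos\omega z-e^{-\omega^2/2})$, so it can be sampled. The numbers $\lambda_{ij}$ are given by Lemma III.3(d). By Fact II.6, the expected running time is polynomial in $n$, $d$ and $q$, with an exponent independent of $k$.

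**Theorem III.6 (Reduction theorem).** There is $K=2^{Ck^3}$ such that the following holds for every channel of amplitude at most $1/K$. Let $\mathbf 1_S\in\mathbb R^d$ be the indicator of $S$, and put $x^\star:=O^T\mathbf 1_S/\sqrt k$. If
$$
\Gamma:=K\Big(\sqrt{n\mathcal S_k/d}+\sqrt{N^3/d}\Big)<1, \tag{7}
$$
then Algorithm 2 is well defined, and the joint law of $(x^\star,A,b)$ is within $\Gamma$, in total variation, of its law in Problem I.3.

**Corollary III.7 (Estimators learn parities).** In the setting of Theorem III.6, suppose that $\Gamma\le\delta/2$ and that a unit-norm estimator for Problem I.3 satisfies $\mathbb E|\langle\hat x,x^\star\rangle|\ge\delta$. Then $O_{k,\delta}(1)$ runs of Algorithm 2 and the estimator produce $O_{k,\delta}(1)$ candidate sets for $\mathrm{LSPN}(N,k,q)$. One of them equals $S$ with probability at least $0.9$.

*Proof of Theorem III.6 and Corollary III.7.* See Appendix C. ∎

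## IV. Application to Robust Phase Retrieval

Let $\mathrm{RPR}_B$ denote the model (1) with outlier density $\nu_B$, in which each pair $(a_i,b_i)$ is conditioned on $|b_i|\le B$. It describes a detector that discards out-of-range readings. For $z\sim\gamma$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$, we have $\mathbb Ee^{(z^2+|\varepsilon|)/3}\le4$. Hence
$$
\mathbb P(|z^2+\varepsilon|>B)\le4e^{-B/3}. \tag{8}
$$
From now on $B\ge B_0$, where $B_0$ is a sufficiently large absolute constant.

**Lemma IV.1 (The phase retrieval channel).** $\mathrm{RPR}_B$ is an instance of Problem I.3 with the following properties.

(a) $\mathcal S_k\le4k\alpha^2$.

(b) For $q=2$, its amplitude is at most $C\alpha B/\sigma$.

(c) For $q\ge2B/\sigma^3$, its amplitude is at most $C\sqrt k\,\alpha B$.

**Theorem IV.2 (Lower bound for each exponent).** Assume $\mathsf H(0)$. For all $c\ge1$ and $\delta\in(0,1)$, there is $\eta>0$ with the following property. Suppose that the parameters are computable in time $d^c$ and that, for all large $d$,
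$$
\max\{n,B,1/\sigma\}\le d^c,\qquad n\le\eta d/\alpha^2,\qquad \alpha B\le\eta\sigma .
$$
Then every unit-norm estimator for $\mathrm{RPR}_B$ with running time $d^c$ satisfies $\limsup_{d\to\infty}\mathbb E|\langle\hat x,x^\star\rangle|\le\delta$. If $\mathsf H(j)$ holds for every $j$, the same is true with the last condition weakened to $\alpha B\le\eta$.

*Proof of Lemma IV.1 and Theorem IV.2.* See Appendix D. ∎

**Proposition IV.3 (Upper bounds).** Each of the following holds with probability at least $1-4e^{-d}$.

(a) Consider $\mathrm{RPR}_B$, or (1) with any outlier law. A unit eigenvector $\hat x$ for the largest eigenvalue of
$$
M:=\frac1n\sum_{i=1}^n\mathbf 1\{b_i\ge1\}(a_ia_i^T-I)
$$
satisfies $\langle\hat x,x^\star\rangle^2\ge1-C\sqrt{d/(\alpha^2n)}$.

(b) Consider $\mathrm{RPR}_B$ under (4). Every global minimizer of $\Phi_\sigma$ on the unit sphere is within $C\sigma$ of $\pm x^\star$.

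*Proof.* See Appendix E. ∎

*Proof of Theorem I.1.* By (8), the model in the theorem is within $4ne^{-B/3}=o(1)$ of $\mathrm{RPR}_B$ in total variation. Parts (b) and (c) therefore follow from Proposition IV.3. For (a), choose $c$ large enough to cover the estimator and the parameters. Since $B=O(\log d)$, the conditions of Theorem IV.2 eventually hold for every $\eta>0$. Its conclusion thus holds for every $\delta>0$. ∎

**Corollary IV.4 (Proportional regime).** Assume $\mathsf H(0)$. For all $c\ge2$ and $\delta\in(0,1)$, there are constants $\alpha$, $\sigma$ and an integer $\rho$ such that the following hold in $\mathrm{RPR}_{B_0}$ with $n=\rho d$. With probability $1-o(1)$, every global minimizer of $\Phi_\sigma$ on the sphere is within $\delta$ of $\pm x^\star$. Every unit-norm estimator with running time $d^c$ has $\limsup\mathbb E|\langle\hat x,x^\star\rangle|\le\delta$.

*Proof.* Take $\eta$ from Theorem IV.2, and set $\sigma=\alpha B_0/\eta$ and $\rho=\lfloor\eta/\alpha^2\rfloor$. The right side of (4) is $O_\eta(d\alpha^{-1}\log^2(1/\alpha))$. Hence (4) and $C\sigma\le\delta$ both hold for a sufficiently small constant $\alpha$. ∎

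## V. Conclusion

Under sparse parity assumptions, and in the regime of rare inliers described in Theorem I.1, the polynomial-time threshold for phase retrieval with independent outliers has order $d/\alpha^2$ in the worst case over outlier laws. At low noise, the capped $\ell_1$ model on the sphere solves the hard instances with about $d/\alpha$ measurements. Its additional robustness is therefore out of reach of efficient algorithms under these assumptions. The sharp constant, superpolynomial hardness at fixed $\alpha$, and channels with a linear component remain outside the present method.

## Appendix A. Proofs of Lemmas III.2 and III.3

Both proofs use $\sum_{m\ne0}e^{-m^2/(2k)}\le\sqrt{2\pi k}$.

*Proof of Lemma III.2.* Put $\chi_\omega(t):=e^{i\omega t/\sqrt k}-e^{-\omega^2/(2k)}$. This function has Gaussian mean zero and modulus at most 2. The operator $\mathcal D$ annihilates constants and maps $e^{i\omega z}$ to $\prod_{l=1}^k\chi_\omega(w_l)$. We sample the variables in (5) and toss a fair coin. It then suffices to realize each of the densities
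$$
1+2s\,\mathcal D[\cos(\omega\,\cdot)](w_S),\qquad 1+2s'\,\mathcal D[\Pi(\omega'(\cdot-z'))](w_S).
$$

**Case 1 (the cosine).** Let $e_l:=(-1)^{u_l}$ and $e_0:=(-1)^\ell$. The signs $e_l$, $l\ge1$, are independent and uniform, and
$$
\mathbb E\Big[e_0\prod_{l\in T}e_l\Big]=\tfrac12\mathbf 1\{T=S\}. \tag{9}
$$
Draw $\theta\in[0,2\pi)$ with Lebesgue density $(1+4^{k+1}se_0\cos k\theta)/(2\pi)$. Then draw the $w_l$ independently with densities $1+\frac12e_l\operatorname{Re}(e^{i\theta}\chi_\omega)$. By (9), the density of $w$ is
$$
1+\frac{4^{k+1}s}{2}\int_0^{2\pi}\cos(k\theta)\prod_{l\in S}\frac{e^{i\theta}\chi_\omega(w_l)+e^{-i\theta}\overline{\chi_\omega(w_l)}}4\,\frac{d\theta}{2\pi}
=1+2s\operatorname{Re}\prod_{l\in S}\chi_\omega(w_l).
$$

**Case 2 (the kernel $\Pi$).** Obtain $u'$ from $u$ by subtracting $\ell$ from every coordinate of the first block. If $\ell$ is independent of $u$, then $u'$ is uniform. If $\ell=\sum_{l\in S}u_l$, then $u\mapsto u'$ is a homomorphism onto the subgroup $\{\sum_{l\in S}u'_l=0\}$, so $u'$ is uniform on that subgroup.

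Let $\theta_l:=2\pi u'_l/q$, with $\omega'z'$ added in the first block. For a nonzero integer vector $(m_l)$ with all $|m_l|<Q$, we obtain
$$
\mathbb Ee^{-i\sum_lm_l\theta_l}=\begin{cases}\frac12e^{-im\omega'z'},&(m_l)=m\mathbf 1_S\text{ for some }m,\\0,&\text{otherwise.}\end{cases} \tag{10}
$$
Define
$$
H(t,\theta):=\sum_{0<|m|<Q}(1-|m|/Q)e^{-im\theta}\chi_{m\omega'}(t).
$$
This is the nonnegative Fejér kernel at $\omega't/\sqrt k-\theta$, minus its Gaussian mean in $t$. Since $\omega'\ge1$, that mean is at most $1+\sqrt{2\pi k}\le4k$.

Put $\tau:=(4s')^{1/k}\le1/(4k)$. Then $1+\tau H(\cdot,\theta_l)$ is a probability density. Draw the $w_l$ independently from these densities. Expanding their product and applying (10) gives the density $1+\frac12\tau^k\mathcal D[\Pi(\omega'(\cdot-z'))](w_S)$, as required. ∎

*Proof of Lemma III.3.* (a) Symmetry is clear. For $|T|=j\ge1$, put $z_T:=j^{-1/2}\sum_{l\in T}w_l$. Then
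$$
\mathbb E[f(z)\mid w_T]=(U_{\sqrt{j/k}}f)(z_T), \tag{11}
$$
and conditioning this on $z$ gives $U_{j/k}f(z)$. The term $T=\emptyset$ is $U_0f$. Applying these identities to $f^{\rm H}$ yields
$$
\mathbb E[\mathcal Df^{\rm H}\mid z]=(\mathrm{Id}-\mathcal R)f^{\rm H}=f-\mathcal R^{k^2}f.
$$
Also $\mathbb E[f^{\rm L}(w_l)\mid z]=U_{1/\sqrt k}f^{\rm L}=\mathcal R^{k^2}f$. Adding the two proves (a).

(b) The absolute values of the coefficients of $\mathcal R$ sum to $2^k-1$. Thus $f^{\rm H}-f$ and $f^{\rm L}$ are combinations of functions $U_rf$ with $0\le r\le\sqrt{1-1/k}$, and the absolute values of their coefficients sum to at most $2^{k^3}$.

By (11), $F(w)-f(z)$ is a combination of such functions, each evaluated at a standard Gaussian variable, with total absolute coefficient at most $2^{k^3+k+2}$. Each of these functions has norm at most $\|U_*f\|$.

(c) Let $r\le\sqrt{1-1/k}$. By Fact II.4(a), $U_r$ maps a cosine to a damped cosine. It maps $\Pi(\omega'(\cdot-z'))$ to a sum of shifted cosines indexed by $m\ne0$, with coefficients at most $e^{-m^2/(2k)}$. Because $U_rf$ is even, each $\cos(\omega z-\varphi)$ may be replaced by its even part $\cos\varphi\cos\omega z$. Hence $U_rf$ has amplitude at most $(1+\sqrt{2\pi k})\eta$, with $s'=0$.

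Now use the expansions in (b). A sum is sampled by choosing a term with probability proportional to its bound and absorbing the remaining factor into $s$.

(d) Each $U_r$ preserves evenness and means. Since $k\ge3$, we have $\sum_{j=0}^k(-1)^{k-j}\binom kjj^2=0$, so $\mathcal R$ fixes $z^2-1$. Take the inner product of $U_{1/\sqrt k}f^{\rm L}=\mathcal R^{k^2}f$ with $z^2-1$. ∎

## Appendix B. Proofs of Lemma III.4 and Proposition III.5

*Proof of Lemma III.4.* Let $1+\tilde h_i$ be the density of $\mathcal N(0,1+\lambda_i)$. Then
$$
\|\tilde h_i\|^2=(1-\lambda_i^2)^{-1/2}-1\le\lambda_i^2\le2\|h_i\|^2=:s_i .
$$
Both $h_i$ and $\tilde h_i$ have Hermite coefficient $\lambda_i/\sqrt2$ in degree 2, and zero in degrees 0, 1 and 3. For $h,h'\in\{h_i,\tilde h_i\}$ and $|t|\le1$, it follows that
$$
|\langle h,U_th'\rangle|\le s_it^2,\qquad |\langle h,U_th'\rangle-\lambda_i^2t^2/2|\le s_it^4. \tag{12}
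$$

Relative to a Gaussian matrix $X$, the matrix $[w,G]O$ has density $L(X)=\mathbb E_v\prod_i(1+h_i([Xv]_i))$, where $v$ is a uniform unit vector. Define $\tilde L$ likewise with $\tilde h_i$. With $t$ as in Fact II.5(a),
$$
\mathbb E[L\tilde L]=\mathbb E_t\prod_i(1+\langle h_i,U_t\tilde h_i\rangle),
$$
and analogous formulas hold for $\mathbb EL^2$ and $\mathbb E\tilde L^2$.

Let $s:=\sum_is_i\le p/4$. By (12) and telescoping, each of the three products differs from $\prod_i(1+\lambda_i^2t^2/2)$ by at most $st^4e^{st^2}$. Therefore
$$
\mathbb E(L-\tilde L)^2\le4s\,\mathbb E\,t^4e^{st^2}\le C/p .
$$
The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Proposition III.5.* Let $W':=[w_1,\dots,w_m]$ consist of the deleted columns. The matrix $[W',Z]$ equals $X_0$ times an orthogonal matrix, so $[W',Z]O$ is exactly Gaussian. It suffices to compare $(W',Z)$ with $(\widetilde W,Z)$.

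**Step 1 (conditional law of $W'$).** For a matrix $X$ with $n$ rows, let
$$
L(X):=\mathbb E_v\exp(\tfrac12v^TX^T\Theta Xv),
$$
where $v$ is a uniform unit vector of the appropriate dimension. Put $Y_l:=[w_l,\dots,w_m,Z]$. Since $Y_l$ is $X_{l-1}$ times an orthogonal matrix, $L(Y_l)=L(X_{l-1})$.

If all the $R_l$ were independent Haar matrices, then $[W',Z]$ would be Gaussian. In Algorithm 1, the conditional density of $R_l$ relative to Haar measure is $e^{w_l^T\Theta w_l/2}/L(X_{l-1})$. The product of these factors is a function of $[W',Z]$. Hence the density of $[W',Z]$ relative to a Gaussian matrix is
$$
\prod_{l=1}^me^{w_l^T\Theta w_l/2}\big/L(Y_l).
$$
Recall that $I-\Theta=\Sigma^{-1}$. Given $Z$, the matrix $W'$ therefore has density proportional to $e^{-\Psi}$ relative to the law of $\widetilde W$, where $\Psi:=\sum_l\log L(Y_l)$.

**Step 2 (gradient of $\Psi$).** We have $\nabla\log L(X)=\Theta X\,\mathcal C(X)$. Here $\mathcal C(X):=\mathbb E[vv^T]$ under the density proportional to $e^{v^THv/2}$ on the sphere, with $H:=X^T\Theta X\in\mathbb R^{r\times r}$.

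By sign symmetry, $\mathcal C(X)$ is diagonal in an eigenbasis of $H$. In that basis, the spherical gradient of $v_i^2/2$ has divergence $1-rv_i^2$. Integration by parts on the sphere gives
$$
\mathbb E\big[v_i^2(r-H_{ii}+v^THv)\big]=1 .
$$
Thus $\|\mathcal C(X)\|_{\rm op}\le4/p$ whenever $r\ge p/2$ and the spectrum of $H$ lies in an interval of length $p/4$. In all cases, $\|\mathcal C(X)\|_{\rm op}\le1$.

Since $|\Theta_{ii}|\le2|\lambda_i|$, the quantity $\theta$ in Fact II.5(b) is at most $4c_0\sqrt p$. For small $c_0$, the spectrum of $X_0^T\Theta X_0$ therefore lies in an interval of length $p/4$, outside an event $\mathcal E$ of probability at most $2e^{-p}$. Each $Y_l^T\Theta Y_l$ is a compression of this matrix and inherits the property. Also $\|\Theta Y_l\|_{\rm op}\le\|\Theta X_0\|_{\rm op}$. Each of the $m$ terms of $\Psi$ involves at most $m$ columns of $W'$. Consequently,
$$
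\mathbb E\|\nabla_{W'}\Psi\|_F^2\le m^3\,\mathbb E\big[\|\Theta X_0\|_{\rm op}^2(16p^{-2}+\mathbf 1_{\mathcal E})\big]\le Cm^3(p^{-1}+pe^{-p/2})\le Cm^3/p .
$$

**Step 3 (conclusion).** Apply Fact II.5(c) conditionally on $Z$ and average. The relative entropy of $(W',Z)$ with respect to $(\widetilde W,Z)$ is at most $Cm^3/p$. Pinsker's inequality gives the claim. ∎

## Appendix C. Proofs of Theorem III.6 and Corollary III.7

*Proof of Theorem III.6.* Take the constant in $K$ sufficiently large. Then (7) implies that $N\le p/2$ and that $G$ has at least $p$ columns. By Lemma III.3(c), Lemma III.2 applies to $(k+1)f_b^{\rm H}$, and $|\lambda_{ij}|\le\sup|h_{ij}|\le c_0$. So the algorithm is well defined.

**Step 1 (removal of the decoys).** Condition on $(b_i,J_i)_{i\le n}$. The density in Lemma III.2 depends only on $w_S$. Hence the submatrix $W_S$, the individual decoys, the matrices $Z_j$ and the matrix $G$ are mutually independent. A decoy in block $j$ has law $\bigotimes_i(1+h_{ij})\gamma$.

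By Lemma III.3(b) and Markov's inequality, the event
$$
\sum_{i,j}\|h_{ij}\|^2\le c_0^2p/2 \tag{13}
$$
fails with probability at most $CK_0^2n\mathcal S_k/p$. On this event, Lemma III.4 and Proposition III.5 apply to every block, because $\lambda_{ij}^2\le2\|h_{ij}\|^2$.

Multiplying any group of columns outside $S$ by an independent Haar matrix does not change the law of $(x^\star,A,b)$. Indeed, this rotation fixes $\mathbf 1_S$ and can be absorbed into $O$. We use this observation twice.

First, group one decoy with $p-1$ columns of $G$ and apply Lemma III.4. Doing so for each decoy in turn replaces the decoys of block $j$ by independent $\mathcal N(0,\Sigma_j)$ columns. The total cost in total variation is at most $CkN/\sqrt p$.

Second, group the $N-1$ decoys of block $j$ with $Z_j$ and apply Proposition III.5. The total cost over all blocks is at most $Ck\sqrt{N^3/p}$.

After these replacements, all columns outside $S$ are standard Gaussian and independent of $(W_S,b)$. Call the resulting law of $(x^\star,A,b)$ the *intermediate law*. Its distance from the output law is at most
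$$
CK_0^2n\mathcal S_k/p+Ck\sqrt{N^3/p}. \tag{14}
$$

**Step 2 (the $k$ hidden columns).** Now average over the $J_i$. Given $b_i=b$, a row $w$ of $W_S$ has density $1+F_b$, where $F_b$ is defined by (6) from $f_b$.

Decompose $w$ into $z=k^{-1/2}\sum_lw_l$ and its component $v$ in $\mathbf 1^\perp\cong\mathbb R^{k-1}$. By Lemma III.3(a), the pair $(z,b)$ has exactly the law required in Problem I.3. Given $(z,b)$, the vector $v$ has density $1+\Delta_{z,b}$, where
$$
\Delta_{z,b}(v):=\frac{F_b(w)-f_b(z)}{1+f_b(z)} .
$$
This function has mean zero. Its first moment is a permutation-invariant vector in $\mathbf 1^\perp$, and is therefore zero. Since $1+f_b\ge1/2$, Lemma III.3(b) gives
$$
s:=n\,\mathbb E_{z,b}\|\Delta_{z,b}\|^2\le2K_0^2n\mathcal S_k .
$$

Under the intermediate law, $x^\star$ is uniform. Given $x^\star$, the vectors $v$ are embedded along a uniformly random frame $V$ of $k-1$ orthonormal vectors in $(x^\star)^\perp$. Let $V'$ be an independent copy of $V$, and let $g$ be standard Gaussian on $(x^\star)^\perp$. By Fact II.4(b), the $\chi^2$-divergence of the intermediate law from the law in Problem I.3 satisfies
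$$
1+\chi^2=\mathbb E_{V,V'}\Big(1+\mathbb E_{z,b,g}\,\Delta_{z,b}(V^Tg)\Delta_{z,b}(V'^Tg)\Big)^n\le\mathbb E\exp\big(s\|V^TV'\|_F^2\big).
$$
Each of the $(k-1)^2$ entries of $V^TV'$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Hölder's inequality and Fact II.5(a) bound the right side by $(1-2sk^2/(d-1))^{-1/2}$. By (7), we have $sk^2\le(d-1)/4$, so $\chi^2\le Csk^2/d$. Adding $\sqrt{\chi^2}$ to (14) gives a total of at most $\Gamma$. ∎

*Proof of Corollary III.7.* Extend the parity samples to $kN$ coordinates with independent uniform entries, and apply one uniformly random permutation to the coordinates. With probability at least $k!/k^k$, each block contains one element of $S$. Run Algorithm 2 and the estimator, and list the original coordinates whose permuted position $l$ satisfies $|[O\hat x]_l|\ge\delta/(4\sqrt k)$. The list has at most $16k/\delta^2$ elements.

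If each block contains one element of $S$, Theorem III.6 gives $\mathbb E|\langle\hat x,x^\star\rangle|\ge\delta/2$. Hence $|\langle\hat x,x^\star\rangle|\ge\delta/4$ with probability at least $\delta/4$. Since $\langle\hat x,x^\star\rangle=k^{-1/2}\sum_{l\in S}[O\hat x]_l$, the list then meets $S$.

Because of the random permutation, all elements of $S$ are equally likely to be listed. Each is therefore listed with probability at least $\delta\,k!/(4k^{k+1})$. After $O_{k,\delta}(1)$ independent repetitions with fresh samples, the union of the lists contains $S$ with probability at least $0.9$. Output all its subsets of size $k$. ∎

## Appendix D. Proofs of Lemma IV.1 and Theorem IV.2

*Proof of Lemma IV.1.* Let $\phi$ be the standard normal Lebesgue density, and put $\kappa_b(z):=\sigma^{-1}\phi((b-z^2)/\sigma)$. Then $\mu_\sigma(b)=\int\kappa_b\,d\gamma$. Before conditioning, a reading has density
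$$
\varpi_0:=(1-\alpha)\nu_B+\alpha\mu_\sigma\ \ge\ \tfrac12\mu_\sigma+\tfrac1{6B}\mathbf 1_{[-B,B]}. \tag{15}
$$
By Bayes' rule, $\mathrm{RPR}_B$ is Problem I.3 with $\varpi$ equal to $\varpi_0$ conditioned on $[-B,B]$, and
$$
f_b=\alpha\,\frac{\kappa_b-\mu_\sigma(b)}{\varpi_0(b)}\ge-2\alpha\ge-\tfrac12 .
$$

(a) Let $\mathcal M(z,t)$ be the kernel of $U_*$. The Cauchy–Schwarz inequality gives
$$
(U_*\kappa_b(z))^2\le\mu_\sigma(b)\int\kappa_b(t)\mathcal M(z,t)^2\,d\gamma(t).
$$
The conditioning event has probability at least $1/2$, and $\int\kappa_b(t)\,db=1$. By (15) and Fact II.4(a),
$$
\mathcal S_k\le4\alpha^2\int\frac{\|U_*\kappa_b\|^2}{\mu_\sigma(b)}\,db\le4\alpha^2\|\mathcal M\|^2=4k\alpha^2 .
$$

(b) Let $w:=\sigma/\sqrt{\sigma+|b|}$ and $y:=b/\sigma$. Substituting $t=z^2/\sigma$ gives
$$
\|\kappa_b\|_1=\sigma^{-1/2}\int_0^\infty t^{-1/2}\phi(y-t)\,dt\le\frac{C}{\sqrt{\sigma(1+|y|)}}=\frac{Cw}{\sigma},
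$$
$$
\|\kappa_b''\|_1\le\sigma^{-3/2}\int_0^\infty\big(4t^{1/2}|\phi''(y-t)|+2t^{-1/2}|\phi'(y-t)|\big)\,dt\le\frac{C}{\sigma w}.
$$
The Fourier transform $\hat\kappa_b(\omega):=\int\kappa_b(z)e^{-i\omega z}dz$ is real and even. The two bounds imply
$$
|\hat\kappa_b(\omega)|\le\frac{Cw}{\sigma(1+w^2\omega^2)}. \tag{16}
$$
In the formula $\kappa_b(z)=\frac1{2\pi}\int\hat\kappa_b(\omega)\cos(\omega z)\,d\omega$, sample $\omega$ from the Cauchy density proportional to the right side of (16). This shows that $\kappa_b$ has amplitude at most $C/\sigma$. Now use $\varpi_0(b)\ge1/(6B)$.

(c) Let $\Lambda$ be the symmetric triangular probability density on $[\frac12,1]$, and define
$$
\kappa_b^\sharp(z):=\frac1{2\pi}\iint\kappa_b(z')\,\Pi\Big(\frac{z-z'}t\Big)\frac{\Lambda(t)}t\,dt\,dz' .
$$
This has the form of the last term in (5), with $\omega'=1/t\ge1$ and $0\le s'\le\|\kappa_b\|_1$. Substituting $\omega=m/t$ in each harmonic gives
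$$
\kappa_b^\sharp(z)=\frac1{2\pi}\int\hat\kappa_b(\omega)\Xi(|\omega|)\cos(\omega z)\,d\omega,\qquad \Xi(\omega):=\frac1\omega\sum_{m=1}^{Q-1}\Big(1-\frac mQ\Big)^k\Lambda\Big(\frac m\omega\Big).
$$

For $\omega>0$, let $\Xi_0(\omega):=\omega^{-1}\sum_{m\in\mathbb Z}\Lambda(m/\omega)$. It vanishes for $\omega<1$. Since $\hat\Lambda$ decays quadratically, Poisson summation gives $|1-\Xi_0(\omega)|\le C\omega^{-2}$. Only indices $m\le\omega$ contribute, so $0\le\Xi_0-\Xi\le\min\{1,k\omega/Q\}\,\Xi_0$. Together with (16), these estimates yield
$$
|\hat\kappa_b(\omega)|\,|1-\Xi(|\omega|)|\le\frac{C\|\kappa_b\|_1}{1+\omega^2}+\frac{Cw\sqrt{k|\omega|/Q}}{\sigma(1+w^2\omega^2)} .
$$
The integral of the right side is at most $C\|\kappa_b\|_1+C\sigma^{-1}\sqrt{k/(Qw)}$. The second term is at most $C\sqrt k$, because $w\ge\sigma/\sqrt{2B}$ and $Q\ge B/\sigma^3$. Sampling $\omega$ from this envelope represents $\kappa_b-\kappa_b^\sharp$ by cosines. Hence $\kappa_b$ has amplitude at most $C(\|\kappa_b\|_1+\sqrt k)$.

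Finally, splitting the integral at $|z|=1$ gives $\|\kappa_b\|_1\le\mu_\sigma(b)/\phi(1)+1$. By (15), the amplitude of $f_b$ is at most $C\sqrt k\,\alpha B$. ∎

*Proof of Theorem IV.2.* Take $j=0$ for the first assertion and $j=\lceil20c\rceil$ for the second, and set $q=2N^j$. We consider the dimensions $d$ with $N^4\le d<(N+1)^4$. For large $N$ we have $d\le N^5$, so $q\ge2B/\sigma^3$ in the second case.

Given an estimator with running time $d^c$, define a parity learner as follows. Run the procedure of Corollary III.7 for each of these dimensions. For every candidate $T$, estimate the left side of (9) from $N$ fresh samples, and return the candidate with the largest estimate.

The expected running time is $O_{k,\delta}(N^{c_1})$, where $c_1$ depends only on $c$. We stop the learner after $N^{c_1+1}$ steps, which changes its output with probability $o(1)$. Let $k$ be given by $\mathsf H(j)$ for the exponent $c_1+1$.

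Choose $\eta$ so small that the amplitude in Lemma IV.1 is at most $1/K$ and $K\sqrt{4k\eta}\le\delta/4$. Since $n\mathcal S_k/d\le4k\eta$ and $N^3/d\le1/N$, we have $\Gamma\le\delta/2$ for large $N$.

Suppose that $\mathbb E|\langle\hat x,x^\star\rangle|\ge\delta$ for infinitely many $d$. Then, for infinitely many $N$, the set $S$ is a candidate with probability at least $0.9$. By (9) and Hoeffding's inequality, the learner returns $S$ with probability at least $0.9-o(1)$. This contradicts $\mathsf H(j)$. ∎

## Appendix E. Proof of Proposition IV.3

Fix $x^\star$ and write $z:=\langle a,x^\star\rangle$. Let $\Omega$ be the event $\{|b|\le B\}$ for $\mathrm{RPR}_B$, and the sure event for (1). Since $\mathbb P(\Omega)\ge1/2$, the rows $a_i$ are sub-Gaussian with an absolute constant.

We may assume $n\ge d$, since otherwise (a) is trivial and (4) fails. Bernstein's inequality and a $1/4$-net of the sphere show that, with probability at least $1-2e^{-d}$,
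$$
\|M-\mathbb EM\|_{\rm op}\le C\sqrt{d/n},\qquad \|A\|_{\rm op}^2\le Cn. \tag{17}
$$

(a) Outliers are independent of their rows and contribute nothing to $\mathbb EM$. Thus $\mathbb EM=\lambda x^\star x^{\star T}$, where
$$
\lambda\,\mathbb P(\Omega)=\alpha\,\mathbb E\big[(z^2-1)\mathbf 1\{z^2+\varepsilon\ge1\}\mathbf 1_\Omega\ \big|\ \text{inlier}\big].
$$
Without the factor $\mathbf 1_\Omega$, the expectation equals
$$
\mathbb E\big[|z^2-1|\,\mathbf 1\{0\le\varepsilon\le|z^2-1|\}\big],
$$
because $\mathbb E(z^2-1)=0$ and $\varepsilon$ is symmetric. For $\sigma\le1$, this is at least a positive absolute constant. By (8) and the Cauchy–Schwarz inequality, the factor $\mathbf 1_\Omega$ changes it by at most $Ce^{-B/6}$. Hence $\lambda\ge\alpha/C$.

The claim follows from (17) and the inequality $\lambda\langle\hat x,x^\star\rangle^2\ge\lambda-2\|M-\mathbb EM\|_{\rm op}$.

(b) Minimizing $\Phi_\sigma$ is equivalent to maximizing the average $\bar T(x)$ of
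$$
T_i(x):=\max\{0,\ 1-|\langle a_i,x\rangle^2-b_i|/\sigma\}\in[0,1].
$$
Let $x$ be a unit vector and let $s$ be the sine of its angle with $x^\star$. Before conditioning, $\langle a,x\rangle^2-z^2$ has the law of $2sg_1g_2$, with $g_1,g_2$ independent standard Gaussians. For $s>0$ and every $t$,
$$
\mathbb P(|2sg_1g_2-t|\le\sigma)\le\mathbb E\min\Big\{1,\frac\sigma{s|g_1|}\Big\}\le C\frac\sigma s\log\Big(2+\frac s\sigma\Big). \tag{18}
$$

We split the unconditioned expectation $\mathbb E[T_i(x)\mathbf 1_\Omega]$ into its outlier and inlier contributions. The outlier contribution does not depend on $x$. By (3) and (18) with $s=1$, it is at most $C\sigma\log(2/\sigma)$.

At $x^\star$, the inlier contribution is at least
$$
\alpha\big(\mathbb E\max\{0,1-|g_1|\}-4e^{-B/3}\big)\ge0.3\alpha .
$$
By (18), it is at most $0.1\alpha$ whenever $s\ge C_1\sigma$, for a suitable absolute constant $C_1$. For such $x$, therefore, $\mathbb E\bar T(x^\star)-\mathbb E\bar T(x)\ge0.2\alpha$.

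The variance of $T_i(x)$ is at most $v:=C(\alpha+\sigma\log(2/\sigma))$. Bernstein's inequality gives
$$
\mathbb P\big(|\bar T(x)-\mathbb E\bar T(x)|>\alpha/40\big)\le2e^{-n\alpha^2/(Cv)}.
$$
On the event (17), both $\bar T$ and $\mathbb E\bar T$ are $(C/\sigma)$-Lipschitz on the sphere. Take a net of radius $\alpha\sigma/C$, which has at most $(C/(\alpha\sigma))^d$ points. Under (4), a union bound yields $\sup_x|\bar T(x)-\mathbb E\bar T(x)|\le\alpha/20$, with total failure probability at most $4e^{-d}$. Every maximizer of $\bar T$ then has $s<C_1\sigma$, and so lies within $\sqrt2\,C_1\sigma$ of $\pm x^\star$. ∎
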